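# Non-dominated and maximal lifting functions for 0–1 knapsack problems with laminar cardinality or matroid constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequence independent lifting for a 0–1 knapsack constraint with side constraints. Zeng and Richard obtained non-dominated and maximal superadditive lifting functions for cover inequalities under nonnegative weights and disjoint cardinality constraints. For weights of both signs, they obtained them only for one cardinality constraint and under further conditions.

We construct such functions for weights of arbitrary signs, any number of nested or disjoint cardinality constraints, and any integral seed inequality that is valid for a full-dimensional restriction. Non-dominance holds on all columns that can occur in a feasible solution. The running time is polynomial in the size of the instance and the magnitude of the seed coefficients, and hence polynomial for generalized cover inequalities.

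For nonnegative weights, we also give a closed form under an arbitrary matroid constraint, when the seed is a minimal cover whose proper subsets are independent. It is the greatest superadditive extension of the function of Gu, Nemhauser and Savelsbergh, and is non-dominated on its whole domain.

## 1 Introduction

Since the 1977 work of Wolsey [9], superadditivity has been the standard way to compute all the lifting coefficients of a valid inequality at once. Exact lifting functions are seldom superadditive. In 2000, Gu et al. [4] therefore studied superadditive lower approximations, proposed *non-dominance* and *maximality* as tests of their strength, and gave an approximation that passes both tests for minimal covers of a single knapsack constraint. Atamtürk [2] extended superadditive lifting to general mixed integer programs.

We consider the set

$$\hat S=\Big\{x\in\{0,1\}^N:\ \sum_{j\in N}\hat a_jx_j\le \hat b,\quad \sum_{j\in N_i}x_j\le \hat K_i,\ i=1,\dots,r\Big\}. \tag{1}$$

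The weights $\hat a_j$ have arbitrary signs and the $\hat K_i$ are integers. The distinct nonempty sets $N_i$ form a *laminar* family, so any two of them are nested or disjoint.

The closest earlier work is that of Zeng and Richard [11], who treat disjoint sets $N_i$. For nonnegative weights, they give a multidimensional approximation that is maximal and non-dominated on the columns of individual variables [11, Theorems 11 and 47]. For weights of both signs, they lift generalized cover inequalities when $r=1$, with three outcomes:

- Non-dominance is proved when the lifting function is nonnegative and a preprocessing step leaves it unchanged [11, Proposition 37].
- Both properties are proved when the seed is an ordinary cover inequality and sufficiently many complemented variables are lifted [11, Proposition 40].
- When the lifting function takes the value $-1$, only validity and superadditivity are proved [11, Theorem 43].

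Later work includes a framework for building multidimensional approximations from lower-dimensional ones [12] and superadditive lifting for semi-continuous knapsacks with generalized upper bounds [1]. For a single knapsack constraint, Letchford and Souli [5] found a superadditive function that is integer-valued almost everywhere, and Prasad et al. [6] introduced piecewise constant lifting. Qian et al. [7] obtained closed-form sequential liftings for submodular sets with generalized upper bounds. We know of no earlier polynomial-time construction of a non-dominated and maximal approximation for the general model of [11], even for $r=1$.

Our main result, Theorem 2, gives such a construction for (1). It applies to every integral seed inequality for a full-dimensional restriction, and is polynomial when the seed coefficients are polynomially bounded. The idea is that, because weights vary continuously, an integer-valued approximation with no integral improvement can be improved only at its breakpoints. Functions of this shape appear for covers in [5]. Certifying non-dominance by a complementary point goes back to Gomory and Johnson [3], and is used in [4, 11]. Our dynamic program is indexed by objective value, as in Zemel [10].

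Section 2 defines the lifting problem. Section 3 proves the main result and shows that the function of [11, Theorem 43] can be dominated. Section 4 returns to minimal covers and nonnegative weights. It extends the closed form of [11] to all matroids, strengthens its non-dominance, and shows that the matroid assumption cannot be dropped.

## 2 Lifting with Laminar Cardinality Constraints

### 2.1 Exact Lifting Function and Maximal Set

We complement the variables of negative weight, so that all weights are nonnegative, and assume that the resulting capacity $b$ is positive. Inclusion makes the sets $N_i$ the nodes of a forest. We attach its roots to an extra node $0$. Let $\chi_i\in\{0,1\}^r$ mark the rows $k$ with $N_k\supseteq N_i$, and put $\chi_0=0$. The vector of cardinality coefficients of a variable, called its *type*, belongs to $\{0,\pm\chi_1,\dots,\pm\chi_r\}$.

Fixing the variables to be lifted at zero leaves a set

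$$S_0=\{x\in\{0,1\}^n: ax\le b,\ Bx\le K\}.$$

The *seed* is an inequality $\alpha x\le\alpha_0$ with integer coefficients that is valid for $S_0$. As in [11], the sum of the types of the lifted variables ranges over a box

$$H=\{h\in\mathbb Z^r:-K^-\le h\le K^+\},\qquad K^-,K^+\in\mathbb Z^r_+.$$

For instance, $K_i^\pm$ may count the variables to be lifted that have coefficient $\pm1$ in row $i$. Put

$$\Delta=1+|\alpha_0|+\sum_j|\alpha_j|,\qquad L=2\sum_{i=1}^r\max\{K_i^-,K_i^+\}.$$

Then $|\alpha_0-\alpha x|<\Delta$ for all binary $x$. The choice of box just mentioned gives $L\le 2r|N|$.

Fix a set of types $\mathcal T\subseteq H$ that contains $0$. A *column* is a pair $(z,t)\in[0,b]\times\mathcal T$. The domain $\mathbb X$ consists of the points of $[0,b]\times H$ that are sums of columns. In the disjoint case with all types in $H$ allowed, $\mathbb X=[0,b]\times H$. The exact lifting function on $\mathbb X$ is

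$$F(z,h)=\min\{\alpha_0-\alpha x:\ x\in\{0,1\}^n,\ ax\le b-z,\ Bx\le K-h\}. \tag{2}$$

We set $F=+\infty$ when (2) is infeasible, and also outside $\mathbb X$.

Sequential lifting of columns $y_1,y_2,\dots$ gives the coefficients

$$\gamma_i=\min_{R\subseteq\{1,\dots,i-1\}}\Big\{F\Big(y_i+\sum_{j\in R}y_j\Big)-\sum_{j\in R}\gamma_j\Big\}. \tag{3}$$

We allow sequences of any finite length, with repetitions, for which all $\gamma_i$ are finite.

**Definition 1.** The *maximal set* $E$ consists of the columns $y$ with $F(y)<\infty$ that receive the coefficient $F(y)$ wherever they occur in such a sequence. An approximation is *maximal* if it equals $F$ on $E$.

### 2.2 Valid Rules and Superadditive Approximations

A *configuration* consists of $x\in\{0,1\}^n$ and a finite list of columns whose sum $(z,h)$ satisfies

$$h\in H,\qquad Bx+h\le K,\qquad ax+z\le b.$$

Its *weight* is $ax+z$. A *rule* $g$ assigns an element of $\mathbb R\cup\{-\infty\}$ to each column. The *$g$-value* of a configuration with columns $y_i$ is $\alpha x+\sum_i g(y_i)$. The configuration is *violated* if this value exceeds $\alpha_0$, and $g$ is *valid* if no configuration is violated.

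A column is *usable* if it occurs in some configuration. A variable with any other column is zero in every feasible solution, so its coefficient is irrelevant. We therefore compare rules on usable columns only.

**Definition 2.** A valid rule $g$ is *non-dominated* if every valid rule $g'\ge g$ equals $g$ on all usable columns.

A *superadditive approximation* is a function $\pi:\mathbb X\to\mathbb R$ such that $\pi\le F$ and $\pi(p)+\pi(p')\le\pi(p+p')$ whenever $p,p',p+p'\in\mathbb X$.

A *bundle* is a single column of type $0$ or a pair of columns of opposite nonzero types. Deleting bundles from a configuration leaves a configuration.

**Proposition 1.**

*(i) A list of columns whose types sum to $h\in H$ splits into bundles and at most $L$ other columns.*

*(ii) The restriction of a superadditive approximation to the columns is a valid rule.*

*Proof.* Remove bundles as long as possible. For each $i$ there remain $|d_i|$ columns of type $\operatorname{sign}(d_i)\chi_i$, where

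$$d_i=h_i-\sum_{k\text{ child of }i}h_k.$$

Hence $\sum_i|d_i|\le2\sum_i|h_i|\le L$, which proves (i).

Regard $h_i$ as a flow from node $i$ to its parent, so that node $i$ has supply $d_i$. Decompose this integer flow into unit paths from supply nodes to demand nodes that follow the direction of the flow. A path from $i$ to $k$ has incidence vector $\chi_i-\chi_k$. It accounts for two of the remaining columns, or for one if an end is node $0$.

Together with the bundles, this splits the list into *groups* of at most two columns. The type sum of any collection of groups lies coordinatewise between $0$ and $h$, and hence in $H$. For the columns of a configuration, we can thus apply superadditivity first within groups and then across groups. This gives $\sum_i\pi(y_i)\le F(\sum_i y_i)\le\alpha_0-\alpha x$. □

Consequently, an approximation that is non-dominated as a rule is non-dominated among superadditive approximations. In the disjoint case, this includes competitors that satisfy only the weaker conditions of [11, Proposition 5]. Indeed, the columns can then be added one at a time without leaving $H$, bundle by bundle and the remaining columns last.

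## 3 Superadditive Approximation of Lifting Functions for Arbitrary Signs

We first state the main result. It is proved in Sections 3.1–3.4.

**Theorem 2.** *In the setting of Section 2, assume that $\operatorname{conv}(S_0)$ is full-dimensional. Then $F$ has a superadditive approximation $\pi$ with the following properties.*

*(i) It is maximal, and it is non-dominated on the usable columns.*

*(ii) On the usable columns of each type $t$, the function $\pi(\cdot,t)$ is a nondecreasing step function. Its values are integers except possibly at its breakpoints, whose number is polynomial in $n,r,\Delta$ and $L$.*

*(iii) For rational data, these step functions can be computed in time polynomial in the encoding length of the data, $\Delta$ and $L$.*

A generalized cover inequality has the form $\sum_{j\in C}x_j\le|C|-1$, possibly with further variables of $S_0$ having coefficient zero. For these inequalities $\Delta=2|C|$, so the time is polynomial in the size of (1) when $L\le 2r|N|$.

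### 3.1 Step Rules

We use the following integers, all polynomially bounded in $n,r,\Delta$ and $L$:

$$\kappa=1+n(r+1),\qquad q=\kappa\Delta,\qquad M=(L+2q+2)\Delta,$$

$$U=\Delta+(L+1)M,\qquad \Lambda=L+2(q+LU).$$

A *step* is a triple $(J,t,m)$. Here $J$ is a ray $[\tau,\infty)$ or $(\tau,\infty)$ with $\tau\in[0,b]$, the type $t$ is in $\mathcal T$, and the *height* $m$ is an integer in $[-U,U]$. A finite set of steps defines the *step rule*

$$g(z,t)=\max\{m:\ (J,t,m)\text{ is one of the steps and }z\in J\},$$

with $\max\emptyset=-\infty$. We write $\bar g$ for the rule obtained by closing all the rays.

**Proposition 3.** *Let $g$ be a valid step rule.*

*(i) Every configuration of weight less than $b$ has $\bar g$-value at most $\alpha_0$.*

*(ii) If $\operatorname{conv}(S_0)$ is full-dimensional, a list of bundles of total weight at most $b$, each of positive $\bar g$-value, has at most $q$ members.*

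*Proof.* For (i), increase the weight of every column slightly. The result is a configuration whose $g$-value is the original $\bar g$-value.

For (ii), we first find $x^*\in S_0$ with $b-ax^*\ge b/\kappa$. Ignore the zero rows of $B$. The matrix $B$ is totally unimodular, since it is the incidence matrix of a laminar family with some columns negated. Thus

$$\min\{ax:Bx\le K,\ 0\le x\le\mathbf 1\}$$

has a binary optimal solution $x^*$, which lies in $S_0$. Put $\sigma=b-ax^*$. By duality, there are vectors $u,v,w\ge0$ such that

$$ax-ax^*=u(K-Bx)+vx+w(\mathbf 1-x)\quad\text{for all }x.$$

By full-dimensionality, each row and each bound $x_j\ge0$ has slack at least one at some point of $S_0$. Therefore $u_i\le\sigma$ and $v_j\le\sigma$. From $a=-uB+v-w$ we obtain $a_j\le(r+1)\sigma$, and so $b=\sigma+ax^*\le\kappa\sigma$.

Suppose now that the list has $s>q$ bundles. The $\Delta$ lightest have total weight at most $\Delta b/s<b/\kappa$. With $x^*$ they form a configuration of weight less than $b$ and $\bar g$-value at least $\alpha x^*+\Delta>\alpha_0$. This contradicts (i). □

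For a valid step rule $g$, a type $t$ and a height $m$, define

$$J(g,t,m)=\{z\ge0:\ \text{raising }g\text{ to at least }m\text{ on the columns }(z',t)\text{ with }z'\ge z\text{ preserves validity}\}.$$

Part (ii) of the next result is the key to non-dominance. Strictly to the left of this set, every real coefficient larger than $m-1$ is excluded.

**Proposition 4.**

*(i) The set $J=J(g,t,m)$ is a ray with endpoint $\tau\in[0,b]$. Adding the step $(J,t,m)$ to $g$ gives a valid rule $g^+$.*

*(ii) Every valid rule $g'\ge g^+$ satisfies $g'(z,t)\le m-1$ for $0\le z<\tau$.*

*Proof.* The set $J$ is upward closed and contains $(b,\infty)$. A configuration has finitely many columns, so if it is violated under $g^+$, it is already violated when $J$ is replaced by $[z,\infty)$ for some $z\in J$. This proves (i).

We next show that an invalid step rule has a violated configuration with at most $\Lambda$ columns. Split a violated configuration by Proposition 1(i), and delete the bundles of nonpositive value. If more than $q+LU$ bundles remain, keep exactly that many. The value is then still at least $\alpha x-LU+(q+LU)>\alpha_0$.

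For $1\le k\le\Lambda$, a *$k$-pattern* consists of a binary $x$ and a list of steps $(J_s,t_s,m_s)$ of $g$, each repeated at most $\Lambda$ times, such that

$$h:=kt+\sum_s t_s\in H,\qquad Bx+h\le K,\qquad \alpha x+km+\sum_s m_s\ge\alpha_0+1. \tag{4}$$

Its weight is $w=ax+\sum_s\tau_s$, where $\tau_s$ is the endpoint of $J_s$. We claim that, for $z\ge0$,

$$z\notin J\iff\text{some }k\text{-pattern has }w+kz<b,\text{ or has }w+kz=b\text{ and only closed rays.} \tag{5}$$

If $z\notin J$, take a configuration with at most $\Lambda$ columns that is violated after adding $([z,\infty),t,m)$. Assign to each column a step that attains its value. Since $g$ is valid, the new step is assigned $k\ge1$ times, and the other steps form the required pattern. Conversely, such a pattern gives a violated configuration: take $k$ copies of $(z,t)$, and one column at or slightly above each $\tau_s$.

There are finitely many patterns, so (5) yields

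$$\tau=\max\big(\{0\}\cup\{(b-w)/k:\ w\text{ is the weight of a }k\text{-pattern}\}\big). \tag{6}$$

Let $0\le z<\tau$. Then some $k$-pattern has $w+k\tau=b$. Take its vector $x$, the column $(z,t)$, $k-1$ copies of $(\tau+\epsilon,t)$, and the columns $(\tau_s+\epsilon,t_s)$. For small $\epsilon>0$ this is a configuration. By (4), its $g'$-value is at least $g'(z,t)+\alpha_0+1-m$. Validity of $g'$ now gives (ii). □

### 3.2 Building a Superadditive Approximation of $F$

Throughout the algorithm, $g$ denotes the current rule. The order within each loop is arbitrary.

**Algorithm 1.**

**Part 1.** Start with no steps. For each $t\in\mathcal T$ and $m\in\{-\Delta,\dots,\Delta\}$, compute $J=J(g,t,m)$. Add the step $(J,t,m)$ if $F(z,t)=m$ for some $z\in J$. Call the result $g_1$.

**Part 2.** Add the steps $([0,\infty),t,-M)$ for all $t\in\mathcal T$. Then, for each $t\in\mathcal T$ and $m\in\{-M+1,\dots,U\}$, add the step $(J(g,t,m),t,m)$. Call the result $g_2$.

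**Part 3.** Let $P$ be the set of columns $(\tau,t)$ such that $\tau$ is the endpoint of a step of $g_2$ of type $t$. For each $y\in P$ in turn, raise $g(y)$ to the largest number in $[g_2(y),\bar g_2(y)]$ that preserves validity. Call the result $g_3$. □

The largest number in Part 3 exists because validity is a system of non-strict linear inequalities. Only this part produces fractional values. For the seed $x_1+x_2\le1$ with $a=(1,1)$, $b=1$ and no side constraints, $g_2$ is $0$ on $[0,\frac12]$ and $1$ on $(\frac12,1]$. Part 3 raises the value at $\frac12$ to $\frac12$.

For $p\in\mathbb X$, define

$$\pi(p)=\sup\Big\{\sum_{i=1}^k g_3(y_i):\ k\ge1,\ y_1,\dots,y_k\text{ are columns with sum }p\Big\}. \tag{7}$$

The assumptions of Theorem 2 remain in force through Proposition 8.

**Proposition 5.** *The rules $g_1,g_2,g_3$ are valid, and $\pi$ is a superadditive approximation of $F$.*

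*Proof.* The rule with no steps is valid because the seed is valid. By Proposition 4(i) and the definition of Part 3, we only need to check the addition of the steps of height $-M$.

A configuration violated after this addition must contain a column $y$ of value $-M$. Split it by Proposition 1(i). All columns have value at most $\Delta\le M$, so a bundle of positive value contains no column of value $-M$. It therefore has positive $\bar g_1$-value, and there are at most $q$ such bundles by Proposition 3(ii).

Delete all other bundles, except the one containing the chosen occurrence of $y$ if there is one. This does not decrease the value, and it leaves at most $L+2q+1$ columns besides $y$. Hence the value is at most

$$\alpha x+(L+2q+1)\Delta-M=\alpha x-\Delta<\alpha_0,$$

a contradiction.

Since $g_3\le\bar g_2\le U$, Propositions 1(i) and 3(ii) bound every sum in (7) by $(L+2q)U$. Thus $\pi$ is real-valued. Concatenating lists shows that $\pi$ is superadditive, and validity of $g_3$ gives $\pi\le F$. □

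### 3.3 Non-dominance and Maximality

**Proposition 6.** *The rule $g_3$ is non-dominated, and $\pi=g_3$ on the usable columns.*

*Proof.* Let $g'\ge g_3$ be valid and let $y=(z,t)$ be usable. Take a configuration containing $y$, and delete all bundles except one that is needed to retain $y$. At most $L+1$ other columns remain, each of value at least $-M$. Hence $g'(y)<\Delta+(L+1)M=U$.

We claim that $g'(y)\le\bar g_2(y)$. This is now clear if $\bar g_2(y)=U$. Otherwise, put $m=\bar g_2(y)+1$. Part 2 added a step of type $t$ and height $m$. Its endpoint exceeds $z$, because $\bar g_2(y)<m$. The claim follows from Proposition 4(ii).

If $y\notin P$, then $\bar g_2(y)=g_2(y)=g_3(y)$, so $g'(y)=g_3(y)$.

If $y\in P$, consider the current rule when Part 3 reaches $y$. Raising its value at $y$ to $g'(y)$ gives a rule that is at most $g'$, and hence valid. By the claim, $g'(y)$ lies in the interval examined in Part 3. Therefore $g_3(y)\ge g'(y)$.

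Finally, $\pi\ge g_3$ on the columns, and $\pi$ restricts to a valid rule by Proposition 1(ii). So $\pi=g_3$ on the usable columns. □

**Proposition 7.** *Every valid rule that is at least $g_1$ is maximal. In particular, $\pi$ is maximal.*

*Proof.* Let $y=(z,t)\in E$ and $m=F(y)$. Let $g$ be the current rule when Part 1 reaches $(t,m)$. It suffices to show that $z\in J(g,t,m)$. The step is then added, so $g_1(y)\ge F(y)$, and no valid rule exceeds $F$.

Each step $(J',t',m')$ of $g$ has a point $z'\in J'$ with $F(z',t')=m'$. For $u\in J'$ with $u\le z'$,

$$m'\le g(u,t')\le F(u,t')\le F(z',t')=m'.$$

Thus any column that takes its value from this step can be replaced by a column of the same type and no larger weight at which $g=F=m'$.

Suppose that adding $([z,\infty),t,m)$ creates a violated configuration. Replace the columns that take their value from the new step by $y$, and replace the others as just described. We obtain a configuration with columns $y_1,\dots,y_k,y,\dots,y$, where $g(y_i)=F(y_i)$. It is violated when every column is valued by $F$.

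Lift these columns in the order shown. Since $g$ is valid, induction in (3) gives $\gamma_i=F(y_i)$ for $i\le k$. Each copy of $y$ receives $F(y)$, because $y\in E$. But (3), applied to the last column and the set of all its predecessors, shows that these coefficients do not violate the configuration. This is a contradiction. □

**Remark 1.** One may instead define the maximal set by using (2) for all $h\in\mathbb Z^r$. Maximality in this sense can be achieved at the same time. Run Part 1 first with the box $H'=\{-\rho,\dots,\rho\}^r$, where $\rho=nr+(2nr+1)\Delta$. Then run Algorithm 1 with $H$, starting from the steps already found.

To justify this, consider a step rule with heights in $[-\Delta,\Delta]$ and a violated configuration with unrestricted $h$. Split its columns into the groups of Proposition 1. For each row $i$, retain $\max\{0,(Bx-K)_i\}$ groups with entry $-1$ in that row. This number is at most $n$ because $S_0\ne\emptyset$. Any other groups may now be deleted without losing feasibility. Delete those of nonpositive value, and all but $(2nr+1)\Delta$ of the rest. The configuration stays violated, and its type sum lies in $H'$.

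Thus validity for $H'$ and for $\mathbb Z^r$ coincide during the first run, and they imply validity for $H$. The proof of Proposition 7 applies to each run of Part 1, and the other proofs are unchanged.

### 3.4 Computing the Approximation

**Proposition 8.** *For rational data, Algorithm 1 runs in time polynomial in the encoding length of the data, $\Delta$ and $L$.*

*Proof.* We use one subroutine. Its input is a polynomial number of items, each with a type and an integer height in $[-U,U]$. Each item and each variable of $S_0$ has a cost in $\mathbb Q^2$. The subroutine chooses a binary $x$, a prescribed number $k\le\Lambda$ of copies of one item, and at most $\Lambda$ copies of each other item. The type sum $h$ of the items must satisfy $h\in H$ and $Bx+h\le K$, and their total height plus $\alpha x$ must exceed $\alpha_0$. The total cost is minimized lexicographically.

This is a dynamic program on the tree. Attach variables and items of type $\pm\chi_i$ to node $i$. For the subtree of $i$, record the least cost for each value of three integers:

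- the total height plus the contribution to $\alpha x$;
- the signed number of chosen variables;
- the signed number of chosen items.

Combine the children and the objects attached to $i$ one at a time by min-plus convolution. For $i\ne0$, the last two integers are $(Bx)_i$ and $h_i$, so we discard the states that violate row $i$ or the bounds on $h_i$. The condition on the height is imposed at node $0$. All three integers have polynomial range.

*Parts 1 and 2.* For each $k$, the subroutine finds the least weight of a $k$-pattern, and (6) gives $\tau$. Repeating this with only the closed steps decides, by (5), whether $\tau\in J$. For the test in Part 1, note that $F(z,t)\ge m$ on $J$. Moreover, $F(z,t)\le m$ exactly when

$$z\le b-\min\{ax:\ x\in\{0,1\}^n,\ Bx+t\le K,\ \alpha x+m\ge\alpha_0\}.$$

This minimum is one more call to the subroutine.

*Part 3.* Suppose that raising $g(y)$ to some $\gamma\le\bar g_2(y)$ creates a violated configuration. Delete its bundles of nonpositive value. By Proposition 3(ii), at most $L+2q\le\Lambda$ columns remain, and $y$ is among them because $g$ was valid.

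The $\bar g_2$-value of this configuration exceeds $\alpha_0$, so its weight is $b$ by Proposition 3(i). All its columns lie in $P$. Indeed, a column outside $P$ has positive weight and could be made lighter without changing $\bar g_2$, contrary to Proposition 3(i).

For each $k=1,\dots,\Lambda$, call the subroutine with the columns of $P$ as items, heights $\bar g_2$, and $k$ copies of $y$. First minimize the weight. Then maximize $v$, the sum of $\alpha x$ and the current values of the chosen columns other than $y$. By Proposition 3(i), the least weight is at least $b$. If it equals $b$, record $(\alpha_0-v)/k$. By the preceding two paragraphs, the new value of $g(y)$ is the minimum of $\bar g_2(y)$ and the recorded numbers.

There are polynomially many iterations. Each multiplies a common denominator of the data, endpoints and values by at most $\Lambda$. Endpoints stay in $[0,b]$ and values stay in $[-M,U]$. All numbers therefore have polynomial length. □

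*Proof of Theorem 2.* Propositions 5–7 give (i), and Proposition 8 gives (iii). Since $g_2\le g_3\le\bar g_2$, the rule $g_3$ is nondecreasing in $z$ and integer-valued outside $P$. The set $P$ has polynomial size, which gives (ii). □

**Example 1.** In [11, Example 5], the seed $x_1+x_2\le1$ is lifted from

$$7x_1+7x_2+\sum_{j=3}^6x_j\le15,\qquad x_1-x_2-\sum_{j=3}^6x_j\le-2,$$

with $H=\{-2,\dots,1\}$. The function $F(\cdot,-2)$ equals $-1$ on $[0,1]$, $0$ on $(1,8]$ and $1$ on $(8,15]$. The approximation of [11, Theorem 43] uses this function for type $-1$, and its positive part for types $0$ and $1$. Compare it with

$$g(z,t)=\begin{cases}-1&\text{if }z+t<0,\\ 0&\text{if }0\le z+t\le7,\\ 1&\text{if }z+t>7.\end{cases}$$

This rule is never smaller, and it is larger by one at $(1,-1)$, $(8,0)$ and $(7,1)$.

To check validity, add the two rows to obtain $8x_1+6x_2+\sum_i(z_i+t_i)\le13$. If $p\ge2$ chosen variables and columns have coefficient one, they contribute more than $7p-1$ to the left side. More than $7p-14$ columns of value $-1$ are then needed, and hence at least $p-1$. So the value is at most one. The approximation of [11, Theorem 43] is therefore dominated on this instance. □

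## 4 Sequence Independent Lifting with a Matroid Constraint

We now take nonnegative weights and replace the cardinality constraints by the requirement that the chosen elements be independent in a matroid. Disjoint and laminar cardinality constraints are special cases. We refer to [8] for standard facts on matroids.

### 4.1 Exact Lifting Function of the Cover Inequality

Let $C=\{1,\dots,c\}$, with $c\ge2$, be a minimal cover, so that

$$a_1\ge\dots\ge a_c\ge\lambda:=a(C)-b>0,$$

where $a(R)=\sum_{j\in R}a_j$. Write $C_s=\{s,\dots,c\}$. The matroid has ground set $C\cup G$, with $G$ disjoint from $C$.

We assume that $C_2$ is independent. This holds whenever all proper subsets of $C$ are independent, and in particular for the facet-defining covers in [11, Theorems 11 and 47].

For $z\in[0,b]$ and independent $Q\subseteq G$, the exact lifting function of $\sum_{j\in C}x_j\le c-1$ is

$$\Omega(z,Q)=\min\{|R|-1:\ R\subseteq C,\ a(R)\ge z+\lambda,\ (C\setminus R)\cup Q\text{ is independent}\}. \tag{8}$$

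We define $(z,Q)+(z',Q')=(z+z',Q\cup Q')$ when $Q\cap Q'=\emptyset$ and the result lies in the domain. Superadditivity and sequential lifting refer to this addition.

Let $f(z)$ be the value of (8) without the independence condition. Put $\beta_k=a_1+\dots+a_{k+1}-\lambda$ for $k=0,\dots,c-1$. Gu et al. [4] proved that the following function $\theta$ is superadditive on $[0,b]$ and satisfies $0\le\theta\le f$. It is zero on $[0,\beta_0]$, and

$$\theta(\beta_k-u)=k-\frac{\max\{0,u-\beta_0\}}{a_2-\beta_0}\qquad(1\le k\le c-1,\ 0\le u<a_{k+1}). \tag{9}$$

The fraction is read as zero when its numerator is zero. Being nonnegative and superadditive, $\theta$ is nondecreasing.

The case $k=1$ of (9) shows that the fraction equals $\theta(u)$ for $0\le u<a_2$. Consequently,

$$\theta(u)+\theta(\beta_k-u)=k\qquad\text{for }u\in I_k, \tag{10}$$

where $I_0=[0,\beta_0]$ and $I_k=[0,a_{k+1})\cup(\beta_{k-1},\beta_k]$ for $k\ge1$.

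### 4.2 Building a Superadditive Approximation of $\Omega$

Starting from $Q$, consider the elements $c,c-1,\dots,2$ in turn, and add each one if independence is preserved. Let $D(Q)$ be the set of rejected elements. Define

$$\omega(z,Q)=\max\{|T|+\theta(z-a(T)):\ T\subseteq D(Q),\ a(T)\le z\}. \tag{11}$$

For each size $|T|$, only the lightest subset matters. Thus (11) needs $c-1$ independence tests and at most $c$ evaluations of $\theta$. Since $D(\emptyset)=\emptyset$, we have $\omega(\cdot,\emptyset)=\theta$.

**Theorem 9.** *Let the weights be nonnegative, let $C$ be a minimal cover with $c\ge2$, and let $C_2$ be independent in the matroid.*

*(i) The function $\omega$ is a superadditive approximation of $\Omega$.*

*(ii) Every superadditive approximation $\omega'$ of $\Omega$ with $\omega'(\cdot,\emptyset)\ge\theta$ satisfies $\omega'\le\omega$ on the whole domain.*

*(iii) The function $\omega$ is non-dominated and maximal for every set of columns containing $[0,b]\times\{\emptyset\}$, including the whole domain.*

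*Proof.* Let $\nu(W)=|W|-\operatorname{rank}(W)$. This function is supermodular, and the greedy definition gives

$$|D(Q)\cap C_s|=\nu(Q\cup C_s)\qquad(s=2,\dots,c). \tag{12}$$

We use the following comparison twice. Suppose that a multiset $A$ of elements of $C_2$ and a set $A'\subseteq C$ satisfy $|A\cap C_s|\le|A'\cap C_s|$ for all $s\ge2$. Match the $k$th largest index in $A$ with the $k$th largest index in $A'$. This maps $A$ injectively into $A'$ without increasing any weight.

We first prove $\omega\le\Omega$. Let $R$ attain (8) and let $T$ attain (11). Since $Q\cup(C_s\setminus R)$ is independent, (12) gives $|R\cap C_s|\ge|D(Q)\cap C_s|$. Hence some $T'\subseteq R$ has $|T'|=|T|$ and $a(T')\le a(T)$. Then $a(R\setminus T')\ge z-a(T)+\lambda$, so

$$\theta(z-a(T))\le f(z-a(T))\le|R|-|T|-1,$$

as required.

For superadditivity, let $T$ and $T'$ attain (11) at two points $(z,Q)$ and $(z',Q')$ whose sum is defined. For $s\ge2$ we have $\nu(C_s)=0$, so supermodularity gives

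$$\nu(Q\cup C_s)+\nu(Q'\cup C_s)\le\nu(Q\cup Q'\cup C_s).$$

By (12), the comparison applies to the multiset union of $T$ and $T'$ and the set $D(Q\cup Q')$. It yields $T''\subseteq D(Q\cup Q')$ with $|T''|=|T|+|T'|$ and $a(T'')\le a(T)+a(T')$. Since $\theta$ is nondecreasing and superadditive,

$$\omega(z+z',Q\cup Q')\ge|T''|+\theta(z+z'-a(T''))\ge\omega(z,Q)+\omega(z',Q').$$

This proves (i).

For (ii) and (iii), we show that every $(z,Q)$ has a complementary weight $y\in[0,b-z]$ with

$$\Omega(z+y,Q)\le\omega(z,Q)+\theta(y). \tag{13}$$

Put $T_k=D(Q)\cap C_{k+2}$ and $s_k=a(T_k)$ for $0\le k\le c-1$, where $C_{c+1}=\emptyset$. Then $s_{c-1}=0$, and $s_k\le s_{k-1}\le s_k+a_{k+1}$ for $k\ge1$. We choose $k$ so that $z-s_k\in I_k$.

(1) If $z<s_0$, take the least $k$ with $s_k\le z$. Then $k\ge1$ and $z<s_{k-1}\le s_k+a_{k+1}$.

(2) If $z\ge s_0$, take the least $k$ with $z\le s_k+\beta_k$. It exists because $\beta_{c-1}=b$. Either $k=0$, or $z>s_{k-1}+\beta_{k-1}\ge s_k+\beta_{k-1}$.

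Let $u=z-s_k$, $y=\beta_k-u$ and $R=\{1,\dots,k+1\}\cup T_k$. Then $y\ge0$ and $a(R)=z+y+\lambda$, so $z+y\le b$. The set $R$ contains $\{1\}\cup D(Q)$, so $(C\setminus R)\cup Q$ is independent. By (10),

$$\Omega(z+y,Q)\le k+|T_k|=|T_k|+\theta(u)+\theta(y)\le\omega(z,Q)+\theta(y),$$

which is (13).

For $\omega'$ as in (ii), we have $\omega'(z,Q)+\theta(y)\le\omega'(z+y,Q)\le\Omega(z+y,Q)$. With (13), this proves (ii), and non-dominance follows.

Finally, lift $(y,\emptyset)$ first. It receives at least $\theta(y)$, so by (13) the column $(z,Q)$ then receives at most $\omega(z,Q)$. If $(z,Q)$ is in the maximal set, it follows that $\omega(z,Q)=\Omega(z,Q)$. □

For a single element $j$, the set $D(\{j\})$ is empty if $C_2\cup\{j\}$ is independent, and the coefficient of $x_j$ is $\theta(a_j)$. Otherwise $D(\{j\})=\{l\}$, where $l$ is the least index of $C$ in the unique circuit of $C_2\cup\{j\}$. The coefficient is then

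$$\max\{\theta(a_j),\ 1+\theta(a_j-a_l)\},$$

with the second term omitted if $a_j<a_l$. For disjoint cardinality constraints, these are the coefficients found by Zeng and Richard, whose formula (11) generalizes. By Theorem 9(ii), $\omega$ is at least their function everywhere. The next example shows that it can be larger.

**Example 2.** We add a variable and a nested constraint to [11, Example 3]:

$$8x_1+7x_2+6x_3+4x_4+4x_5+6x_6\le22,\qquad x_4+x_5\le1,\qquad x_3+x_4+x_5+x_6\le2.$$

For $C=\{1,2,3,4\}$ we have $D(\{5\})=\{4\}$ and $D(\{6\})=\{3\}$. Theorem 9 gives $\sum_{j=1}^6x_j\le3$. This inequality is tight at the four triples in $C$ and at $\{2,3,5\}$ and $\{2,4,6\}$, so it defines a facet.

The function of [11] gives $x_6$ the coefficient $\frac12$ when only the first cardinality constraint is kept. It gives $x_5$ the coefficient $0$ when only the second is kept. In the latter model, it also equals $0$ at weight $4$ and cardinality $2$, whereas $\omega(4,\{5,6\})=1$. □

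We close by showing that the matroid assumption is necessary for Theorem 9(ii). Definition (8) makes sense for any independence system.

**Proposition 10.** *Let $\mathcal I$ be a finite independence system that is not a matroid. After adding one unconstrained element, there are weights, a capacity and an independent minimal cover for which the superadditive approximations extending $\theta$ have no greatest member.*

*Proof.* An independence system is a matroid if the augmentation axiom holds for all independent sets $I,I'$ with $|I\setminus I'|=1$ and $|I'\setminus I|=2$; see [8, Theorem 39.1]. Hence there are an independent set $I$, an element $l\in I$ and distinct $j,j'\notin I$ such that $(I\setminus\{l\})\cup\{j,j'\}$ is independent, while $I\cup\{j\}$ and $I\cup\{j'\}$ are dependent.

Label the new element $1$ and give it weight three. Give the others weight one, and let $b=|I|+2$. Then $C=I\cup\{1\}$ is an independent minimal cover with $\lambda=1$.

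For $e\in\{j,j'\}$, define $\omega_e(z,Q)=\max\{\theta(z),1+\theta(z-1)\}$ if $e\in Q$ and $z\ge1$, and $\omega_e(z,Q)=\theta(z)$ otherwise. This function is superadditive, because at most one of two disjoint sets contains $e$. If $e\in Q$ and $z\ge1$, every set $R$ feasible in (8) contains an element of $I$. Deleting that element shows that $f(z-1)\le|R|-2$. Hence $\omega_e\le\Omega$.

A greatest extension would be at least one at both $(1,\{j\})$ and $(1,\{j'\})$, and so at least two at $(2,\{j,j'\})$. But $R=\{1,l\}$ shows that $\Omega(2,\{j,j'\})\le1$. □

## 5 Conclusion

For laminar cardinality constraints and weights of arbitrary signs, every integral seed inequality for a full-dimensional restriction has a maximal superadditive lifting function that is non-dominated on the usable columns. It can be computed in polynomial time when the seed coefficients are polynomially bounded, and it takes fractional values on only finitely many usable columns. For nonnegative weights and minimal covers whose proper subsets are independent, a closed form exists under every matroid constraint.

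The construction of Section 3 is an algorithm with a polynomial bound of high degree, and we make no claim about its practical speed. It remains open whether generalized covers with weights of both signs admit a closed form comparable to (11).
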